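\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{The number of terms in well-conditioned\\ quadratic Brunovsky forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many nonlinear terms of a linearly controllable quadratic system, with $n$ states and one input, must be kept if the normalizing transformation may be at most $K$ times as large as the quadratic part. Without such a limit about $n^2/2$ terms remain. For continuous systems with linear part in Brunovsky form, and for $K$ superpolynomial and subexponential in $n$, we prove that the least number is
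\[
n^2-\Big(\frac 9{\pi^2}+o(1)\Big)\,n\log K\,\log\frac n{\log K},
\]
asymptotically twice the classical count. In contrast, the known discrete form with $n(n+1)/2$ terms is reached with $K=\sqrt2\,n$. We also optimize over all continuous linear parts $(A,b)$ with $\|A\|,\|b\|\le1$. For $n^C\le K\le\exp(cn^{1/4})$, the least number of terms then exceeds $n^2/2$ by at least $cn^2/\log^2K$ and at most $Cn^2/\log K$.
\end{abstract}

\section{Introduction}

A controllable linear system $\dot\xi=A\xi+b\mu$, with $\xi\in\mathbb R^n$ and $\mu\in\mathbb R$, becomes a chain of integrators after a linear change of coordinates and a linear feedback \cite{Br}. In this Brunovsky form,
\begin{equation}\label{brun}
A\xi=(\xi_2,\dots,\xi_n,0)^T,\qquad b=(0,\dots,0,1)^T.
\end{equation}
Kang and Krener \cite{KK} carried the reduction to second order. They considered systems
\begin{equation}\label{sys}
\dot\xi=A\xi+b\mu+f(\xi,\mu)+O(\xi,\mu)^3,\qquad f_i=\xi^TF_i\xi+G_i\xi\mu,
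\end{equation}
under the transformations $T=(P,Q,r)$ given by
\begin{equation}\label{tr}
\xi=x+P(x),\qquad \mu=\nu-x^TQx-rx\nu,\qquad P(x)=(x^TP_ix)_{i=1}^n .
\end{equation}
Here $F_i,P_i,Q$ are symmetric matrices and $G_i,r$ are row vectors. Of the $D=n^2(n+3)/2$ coefficients of $f$, all but $(n-1)(n-2)/2$ can be removed. Jin \cite{Jin} gave algorithms that compute the forms together with the transformations. With $r=0$ he obtained two continuous forms with $n(n-1)/2$ terms, and a discrete form with $n(n+1)/2$ terms. For higher orders see \cite{TR}, and for earlier work in discrete time see \cite{BMN}.

These forms are chosen to have few terms, whatever the size of $T$. That size matters, since it affects both the neighborhood on which (\ref{tr}) is invertible and the cubic terms that (\ref{tr}) creates. Yang and Jones \cite{YJ} recently studied the conditioning of the linear Brunovsky transformation. In the nonlinear problem, Hamzi, Lamb and Lewis \cite{HLL} select normal forms by means of an inner product. Devanathan \cite{Dev} removes resonances by linear feedback and thereby reduces the order of the second-order linearization problem. We know of no lower bound on the number of terms beyond the dimension count, which ignores the size of $T$.

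In this paper we impose $\|T\|\le K\|f\|$, in the Euclidean norms of the coefficients, and ask for the least dimension $N(A,b;K)$ of a space of normal forms. Put $k=\log K$. For the pair (\ref{brun}) we prove that
\begin{equation}\label{main}
N(A,b;K)=n^2-\Big(\frac9{\pi^2}+o(1)\Big)\,nk\log\frac nk
\qquad\text{if }\ \frac k{\log n}\to\infty,\quad \frac kn\to0 .
\end{equation}
A form with $n^2$ terms can be reached with polynomial $K$, whereas one with $(1-\eta)n^2$ terms, for fixed $\eta>0$, requires exponential $K$. So the continuous algorithms of \cite{Jin} cannot be made well-conditioned, by any choice of the terms retained, unless their number is asymptotically doubled. The obstruction is present for typical systems, even if the terms are chosen separately for each system. It is absent in discrete time.

One may hope to escape by giving up (\ref{brun}). We show that this helps, but not completely. For $C\log n\le k\le cn^{1/4}$,
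\begin{equation}\label{main2}
\frac{n^2}2+\frac{cn^2}{k^2}\ \le\ \min_{A,b}N(A,b;K)\ \le\ \frac{n^2}2+\frac{Cn^2}k,
\end{equation}
where the minimum is over controllable pairs with $\|A\|,\|b\|\le1$. This normalization can be achieved by rescaling time. In particular, no such linear part allows the classical number of terms with polynomial $K$.

Our method has three steps. We express $N$ through singular values, reduce to an operator of Cauchy type, and estimate its numerical rank by rational functions. The reduction uses nonresonant feedback, as in \cite{Dev}. Bounding the rank of Cauchy matrices by rational approximation is a standard idea \cite{BT,GR,Pan}, and the second term in (\ref{main}) resembles the transition term of Landau and Widom \cite{LW}.

Section 2 reviews the linear algebra we need. We prove (\ref{main}) in Section 3 and (\ref{main2}) in Section 4, and treat discrete systems in Section 5. Section 6 gives an algorithm and an example, and Section 7 concludes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. In Sections 3 and 4, $n$ is sufficiently large.

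\section{Review: quadratic equivalence and singular values}

Substituting (\ref{tr}) into (\ref{sys}) replaces $f$ by $f-\HH T$, where
\begin{equation}\label{H}
\HH T=P'(x)(Ax+b\nu)-AP(x)+b\,(x^TQx+rx\nu).
\end{equation}
The $i$th component of $\HH T$ has the coefficients
\begin{equation}\label{Hm}
A^TP_i+P_iA-\sum_jA_{ij}P_j+b_iQ\qquad\text{and}\qquad 2b^TP_i+b_ir .
\end{equation}
Let $\FF$ be the $D$-dimensional space of all $f$. The norm of a coefficient array, such as $f$, $T$ or $Q$, is the Euclidean norm of all its matrix entries. Linear maps carry the operator norm.

\begin{definition}
A subspace $\NN\subset\FF$ is a \emph{$K$-form} if for each $f\in\FF$ there is a $T$ with $\|T\|\le K\|f\|$ and $f-\HH T\in\NN$. Its \emph{number of terms} is $\dim\NN$, and $N(A,b;K)$ is the least such number. For a linear map $M$, let $\rho(M,\varepsilon)$ be the number of singular values of $M$ that are at least $\varepsilon$.
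\end{definition}

\begin{description}
\item[Properties of $\rho$.] The following facts are standard.
\begin{enumerate}
\item $\rho(M,\varepsilon)$ is the largest dimension of a subspace on which $\|My\|\ge\varepsilon\|y\|$. It is unchanged by complexification and by transposition.
\item If $\|M-M'\|\le\delta<\varepsilon$, then $\rho(M,\varepsilon)\le\rho(M',\varepsilon-\delta)\le\operatorname{rank}M'$.
\item $\rho(UMV,\varepsilon)\le\rho\big(M,\varepsilon/(\|U\|\|V\|)\big)$.
\item Deleting a row or a column lowers $\rho$ by $0$ or $1$.
\end{enumerate}
\end{description}

\begin{lemma}\label{svd}
We have $N(A,b;K)=D-\rho(\HH,1/K)$. Moreover, some $(D+1)K$-form is spanned by $N(A,b;K)$ monomials.
\end{lemma}

{\em Proof.} Let $E$ be spanned by the eigenvectors of $\HH\HH^*$ with eigenvalues below $K^{-2}$, so that $\dim E=D-\rho(\HH,1/K)$. Each $g\in E^\perp$ equals $\HH T$ with $\|T\|\le K\|g\|$. Hence $E$ is a $K$-form. A $K$-form of smaller dimension would be orthogonal to a unit vector $f\in E$, and then $1=\langle f,\HH T\rangle\le K\|\HH^*f\|<1$.

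For the second claim we use the maximal volume principle \cite{GT}. Project the orthonormal monomial basis of $\FF$ onto $E$, and select $\dim E$ monomials whose projections span the largest volume. By Cramer's rule, every projected basis vector is a combination of the selected projections with coefficients in $[-1,1]$. So for each $f$ there is an $\bar f$ in the span of the selected monomials with $f-\bar f\in E^\perp$ and $\|\bar f\|\le D\|f\|$. Now take $g=f-\bar f$. \eop

\begin{description}
\item[Remarks.] Polynomial factors in $K$ affect neither (\ref{main}) nor (\ref{main2}). Both therefore hold also for forms spanned by monomials. For complex pairs $(A,b)$ we define $N$ by the formula of the lemma.
\end{description}

\section{Well-conditioned continuous quadratic Brunovsky forms}

In this section we reduce $\HH$ to a smaller operator, find its numerical rank for the pair (\ref{brun}), and deduce (\ref{main}).

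\subsection{Reduction to a Cauchy operator}

\begin{definition}
Let $R\ge n$. A pair $(A,b)$ is \emph{$R$-modal}, with distinct \emph{nodes} $\lambda_1,\dots,\lambda_n$ of modulus at most $2$, if $|\lambda_j+\lambda_l-\lambda_i|\ge1/R$ for all $i,j,l$ and
\[
S^{-1}(A+bv^T)S=\operatorname{diag}(\lambda_j),\qquad S^{-1}b=\mathbf 1=(1,\dots,1)^T
\]
for some complex $S,v$ with $\|S\|,\|S^{-1}\|,\|v\|\le R$. Its \emph{Cauchy operator} maps complex symmetric matrices to $n\times n$ matrices by
\[
(\CC Q)_{ij}=\sum_l\frac{Q_{jl}}{\lambda_j+\lambda_l-\lambda_i}.
\]
\end{definition}

\begin{lemma}\label{red}
There is an absolute constant $C$ such that, with $W=R^C$, every $R$-modal pair and every $K\ge W$ satisfy
\[
n^2-n-\rho\big(\CC,1/(KW)\big)\le N(A,b;K)\le n^2-\rho(\CC,W/K).
\]
\end{lemma}

{\em Proof.} In (\ref{H}) put $\nu=\nu'+v^Tx$ and absorb $v^TP(x)$ into the quadratic feedback. This turns $\HH$ into the operator of the pair $(A+bv^T,b)$. Next change the state coordinates by $S$. By (\ref{Hm}), the operator is then $(P,Q,r)\mapsto(F,G)$ with
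\[
(F_i)_{jl}=(\lambda_j+\lambda_l-\lambda_i)(P_i)_{jl}+Q_{jl},\qquad G_{ij}=2\sum_l(P_i)_{jl}+r_j .
\]
Take $F$ as an independent variable in place of $P$, and replace the output $G_{ij}$ by
\[
\sum_l\frac{(F_i)_{jl}}{\lambda_j+\lambda_l-\lambda_i}-\frac12G_{ij}=(\CC Q)_{ij}-\frac12r_j .
\]
All these substitutions and their inverses have norms bounded by a fixed power of $R$. Thus $\HH=U(I\oplus\CC_1)V$, where $I$ has size $D-n^2$, $\CC_1(Q,r)=\CC Q-\frac12\mathbf 1r$, and both $\|U\|\|V\|$ and $\|U^{-1}\|\|V^{-1}\|$ are at most $W$. Properties 3 and 4 of $\rho$ and Lemma \ref{svd} finish the proof. \eop

For the rest of this section, let $m=n$ if $6\nmid n$ and $m=n+1$ otherwise, and put $\zeta=e^{2\pi\ii/m}$.

\begin{lemma}\label{nodes}
The pair (\ref{brun}) is $n^3$-modal with nodes $\zeta,\zeta^2,\dots,\zeta^n$. In fact $|\zeta^j+\zeta^l-\zeta^i|\ge1/(2m)$ for all integers $i,j,l$.
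\end{lemma}

{\em Proof.} The polynomial $\chi(z)=\prod_j(z-\lambda_j)$ is $z^n-1$ or $1+z+\dots+z^n$, and $|\chi'(\lambda_j)|\ge m/2$. Choose $v$ so that $A+bv^T$ is its companion matrix. Let $S$ have the columns $(1,\lambda_j,\dots,\lambda_j^{n-1})^T/\chi'(\lambda_j)$. The rows of $S^{-1}$ list the coefficients of the polynomials $\chi(z)/(z-\lambda_j)$. Hence $S^{-1}b=\mathbf 1$, $\|S\|\le2$, $\|S^{-1}\|\le n^2$ and $\|v\|\le\sqrt n$. Finally, write $|\zeta^i-\zeta^j|=2\sin(\pi a/m)$ with an integer $0\le a\le m/2$. By concavity of the sine, and since $6\nmid m$,
\[
|\zeta^j+\zeta^l-\zeta^i|\ge|2\sin(\pi a/m)-1|\ge3\,|a/m-1/6|\ge1/(2m).
\]
\eop

\subsection{The numerical rank of the Cauchy operator}

Let $\CC_m$ be the Cauchy operator formed from all $m$th roots of unity, with indices modulo $m$. We obtain $\CC$ from it by deleting at most $3m$ rows and columns, so their values of $\rho$ differ by at most $3m$. Put $z_a=\zeta^a-1$. Then
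\begin{equation}\label{Gam}
(\CC_mQ)_{j+a,j}=\zeta^{-j}\sum_s\Gamma_{as}Q_{j,j+s},\qquad \Gamma_{as}=\frac1{\zeta^s-z_a}.
\end{equation}
The $z_a$ are equally spaced on the circle $|z+1|=1$. This circle crosses the unit circle at $\omega=e^{2\pi\ii/3}$ and $\bar\omega$, at the angle $\pi/3$. The crossings divide it into an inner and an outer open \emph{arc}.

\begin{definition}
On either arc let $t(z)=\log\big(|z-\omega|/|z-\bar\omega|\big)$. For real $\tau$ let
\[
\gamma(\tau)=\log\frac{|1-\omega e^{-|\tau|}|}{1-e^{-|\tau|}}=\frac32\sum_{j\ge1,\ 3\nmid j}\frac{e^{-j|\tau|}}j .
\]
\end{definition}

\begin{description}
\item[Properties of $t$ and $\gamma$.] We use three facts.
\begin{enumerate}
\item The function $t$ maps each arc bijectively onto $\mathbb R$. The distance from $z$ to $\{\omega,\bar\omega\}$, the speed $|dz/dt|$ and, by transversality, $\big|1-|z|\big|$ are all comparable to $e^{-|t|}$. Hence only $O(1+me^{-H})$ of the $z_a$ have $|t|>H$. Also, each subinterval of $[-H,H]$ of length $Ce^H/m$ contains a value $t(z_a)$ from each arc.
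\item If $z,z'$ lie on the same arc, then
\begin{equation}\label{ph}
\Big|\frac{z-z'}{1-\overline{z'}z}\Big|=e^{-\gamma(t(z)-t(z'))}.
\end{equation}
Indeed, a unimodular multiple of $(z-\omega)/(z-\bar\omega)$ sends the unit circle to the real axis, and the arc to a ray $e^{t+\ii\alpha}$ with $\cos2\alpha=-1/2$. The left side is the pseudohyperbolic distance, so it equals $|e^t-e^{t'}|/|e^{t+2\ii\alpha}-e^{t'}|$.
\item The series shows that $\gamma$ is positive and decreasing in $|\tau|$, with
\[
\kappa:=\int_{\mathbb R}\gamma=3\sum_{j\ge1,\ 3\nmid j}j^{-2}=\frac{4\pi^2}9 .
\]
\end{enumerate}
\end{description}

For a finite subset $Z$ of one arc we write $B_Z(w)=\prod_{z\in Z}(w-z)/(1-\bar zw)$. This Blaschke product has modulus $1$ on the unit circle, and no pole on the side of that circle containing $Z$. In the next two lemmas, $k/\log n\to\infty$, $k/n\to0$ and $L=\log(n/k)$. In their proofs $\eta\in(0,1)$ is fixed and arbitrary.

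\begin{lemma}\label{up}
$\rho(\CC_m,e^{-k})\le(4/\kappa+o(1))\,nkL$.
\end{lemma}

{\em Proof.} Put $h=\kappa/((1+\eta)k)$. On one of the arcs, let $Z$ consist of the points with $t\in h\mathbb Z$ and $|t|\le L+\sqrt L$, and put $B=B_Z$. Then $|Z|=(2+o(1))L/h$. If $z$ lies on this arc and $|t(z)|\le L$, then (\ref{ph}) gives
\[
-\log|B(z)|\ge2\sum_{1\le j\le\sqrt L/h}\gamma(jh)\ge\frac2h\int_h^{\sqrt L}\gamma\ge(1+\eta/2)k .
\]
Now write
\[
\frac1{w-z}=\frac{B(w)-B(z)}{(w-z)B(w)}+\frac{B(z)}{(w-z)B(w)} .
\]
Up to a function of $w$ and a function of $z$ as factors, the first term is a polynomial of degree less than $|Z|$ in each variable. It therefore gives a matrix of rank at most $|Z|$. At $w=\zeta^s$, $z=z_a$, the second term has modulus at most $2me^{-(1+\eta/2)k}$, by Lemma \ref{nodes}.

We do this for both arcs, and keep unchanged the $O(k)$ rows of $\Gamma$ with $|t(z_a)|>L$. Since $2m^2e^{-\eta k/2}<1$, we obtain
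\[
\rho(\Gamma,e^{-k})\le(4+o(1))L/h+O(k)=(1+\eta+o(1))\,4kL/\kappa .
\]
By (\ref{Gam}), $\CC_m$ is the restriction to symmetric matrices of a direct sum of $m$ unimodular multiples of $\Gamma$. Hence $\rho(\CC_m,e^{-k})\le m\,\rho(\Gamma,e^{-k})$. \eop

The symmetry of $Q$ might be expected to halve this bound. The next lemma shows that asymptotically it costs nothing. We use the following consequence of a theorem of Borwein and Erd\'elyi \cite{BE}. If $g(w)=\sum_{z\in Z}y_z/(w-z)$ has no pole on the unit circle, and $M$ is its maximum modulus there, then
\begin{equation}\label{BE}
|g'(w)|\le M\sum_{z\in Z}\frac{\big|1-|z|^2\big|}{|w-z|^2}\qquad(|w|=1).
\end{equation}

\begin{lemma}\label{low}
$\rho(\CC_m,e^{-k})\ge(4/\kappa-o(1))\,nkL$.
\end{lemma}

{\em Proof.} Put $h=\kappa/((1-\eta)k)$ and $H=L-\sqrt L$. Then $e^H/m=o(h)$. By Property 1 of $t$, we can select a set $Z$ of $(4+o(1))L/h$ points $z_a$ with $|t|\le H$ whose $t$-values on each arc are at least $h$ apart. Let $y=(y_a)$ be supported on the selected indices, and put
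\[
g(w)=\sum_a\frac{y_a}{w-z_a},\qquad M=\max_{|w|=1}|g(w)| .
\]

First we bound $y$ in terms of $M$. Let $z_a\in Z$, and let $B$ be the Blaschke product of the points of $Z$ on its arc. The function $gB$ is holomorphic on that side of the unit circle, including $\infty$ in the outer case. The maximum principle gives $|y_aB'(z_a)|\le M$. By (\ref{ph}) and $|z_a|\le2$,
\[
|B'(z_a)|\ge\tfrac13\exp\Big(-2\sum_{j\ge1}\gamma(jh)\Big)\ge\tfrac13e^{-\kappa/h}.
\]
Therefore
\begin{equation}\label{res}
\|y\|\le3\sqrt m\,e^{(1-\eta)k}M .
\end{equation}

Second, (\ref{BE}) and Property 1 of $t$ show that, on the unit circle,
\[
|g'|\le CM\sum_{z\in Z}e^{|t(z)|}\le CMe^H/h=o(m)\,M .
\]
So $g$ varies by $o(M)$ between adjacent $m$th roots of unity, uniformly in $y$.

Third, for $d$ modulo $m$ define a matrix $Y$ by $Y_{j+a,j}=m^{-1/2}\zeta^{(d+1)j}y_a$. Then $\|Y\|=\|y\|$. The transpose of $\CC_m$ sends $Y$ to the symmetric part $X$ of the matrix with $(j,l)$ entry $\sum_iY_{ij}/(\zeta^j+\zeta^l-\zeta^i)$. That is,
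\[
X_{j,j+s}=\tfrac12m^{-1/2}\zeta^{dj}u_s,\qquad u_s=g(\zeta^s)+\zeta^{ds}g(\zeta^{-s}).
\]
By the second step there is an $s$ with $|g(\zeta^s)|=(1-o(1))M$, and
\[
u_{s+1}-\zeta^du_s=(1-\zeta^d)g(\zeta^s)+o(M).
\]
Suppose $|1-\zeta^d|\ge\eta$, as is true for at least $(1-\eta)m$ values of $d$. Then $|u_s|$ or $|u_{s+1}|$ is at least $\eta M/3$, and (\ref{res}) yields $\|X\|\ge\eta M/6\ge e^{-k}\|Y\|$. Summation over $j$ shows that different values of $d$ give orthogonal matrices $Y$, and also orthogonal matrices $X$. The inequality thus holds on a subspace of dimension at least $(1-\eta)m|Z|=((1-\eta)^2+o(1))\,4nkL/\kappa$. \eop

\subsection{The least number of terms}

\begin{theorem}\label{thm1}
Let $(A,b)$ be the pair (\ref{brun}). Then $N(A,b;n^C)\le n^2$. If $k=\log K$ satisfies $k/\log n\to\infty$ and $k/n\to0$, then
\[
N(A,b;K)=n^2-\Big(\frac9{\pi^2}+o(1)\Big)\,nk\log\frac nk .
\]
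\end{theorem}

{\em Proof.} By Lemma \ref{nodes}, Lemma \ref{red} applies with $W=n^C$. This gives the first claim. For the second, use Lemmas \ref{up} and \ref{low} with $k\pm\log W=(1+o(1))k$ in place of $k$, and note that $4/\kappa=9/\pi^2$. \eop

\subsection{Discussions}

The classical count descends from $n^2$ to about $n^2/2$ by spending the $n(n+1)/2$ coefficients of the feedback $Q$. Lemma \ref{up} says that only $o(n^2)$ directions of $Q$ can be used at subexponential cost. The conclusion extends from the worst system to typical ones.

\begin{corollary}\label{cor}
Let $(A,b)$ be the pair (\ref{brun}). For each $\eta\in(0,1/2)$ there is a $\delta>0$ such that $N(A,b;e^{2\delta n})\ge(1-\eta)n^2$ for all large $n$. If $f$ is a standard Gaussian vector in $\FF$, then, with probability tending to $1$, every $T$ with $\|T\|\le e^{\delta n}$ leaves more than $(1-2\eta)n^2$ nonzero monomials in $f-\HH T$.
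\end{corollary}

{\em Proof.} If the first claim failed, it would fail for $2\delta=1/j$ at some $n_j\ge j^2$, for every $j$. Theorem \ref{thm1} with $k=n_j/j$ excludes this.

Let $E$ be as in the proof of Lemma \ref{svd}, for $K=e^{2\delta n}$. Fix a space $\NN$ spanned by at most $(1-2\eta)n^2$ monomials, so that $\dim(E\cap\NN^\perp)\ge\eta n^2$. If $f-\HH T\in\NN$ and $\|T\|\le e^{\delta n}$, then the projection of $f$ onto $E\cap\NN^\perp$ has norm at most $e^{-\delta n}$. This event has probability at most $e^{-\delta\eta n^3}$. There are at most $(D+1)^{n^2}=e^{O(n^2\log n)}$ choices of $\NN$. \eop

\section{Well-conditioned forms with an arbitrary linear part}

In this section we drop (\ref{brun}) and prove the two halves of (\ref{main2}). Both use the multipole expansion \cite{GR}
\begin{equation}\label{mp}
\frac1{w-\lambda}=\sum_{u=0}^{p-1}\frac{(\lambda-z)^u}{(w-z)^{u+1}}+\Big(\frac{\lambda-z}{w-z}\Big)^p\frac1{w-\lambda}.
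\end{equation}

\subsection{A lower bound for all linear parts}

\begin{lemma}\label{ker}
Let $J$ be a set of nodes, and let $\psi$ be a polynomial of degree $d<|J|$ with no zero on $J+J$. Suppose that for each node $\lambda_i$ there is a polynomial $g_i$ of degree less than $d$ with
\[
\Big|\frac1{w-\lambda_i}-\frac{g_i(w)}{\psi(w)}\Big|\le\varepsilon\qquad(w\in J+J).
\]
Then $\rho(\CC,2n\varepsilon)\le n(n+1)/2-(|J|-d)^2/2$.
\end{lemma}

{\em Proof.} Put $\chi(z)=\prod_{\lambda\in J}(z-\lambda)$. For a symmetric polynomial $\Phi$ of degree less than $|J|-d$ in each of two variables, let
\[
Q_{jl}=\frac{\Phi(\lambda_j,\lambda_l)\,\psi(\lambda_j+\lambda_l)}{\chi'(\lambda_j)\chi'(\lambda_l)}\qquad(\lambda_j,\lambda_l\in J),
\]
and let the other entries vanish. The map $\Phi\mapsto Q$ is injective, so these matrices form a space of dimension at least $(|J|-d)^2/2$. By Lagrange interpolation, $\sum_{\lambda\in J}g(\lambda)/\chi'(\lambda)=0$ whenever $\deg g\le|J|-2$. Hence $\sum_lQ_{jl}\,(g_i/\psi)(\lambda_j+\lambda_l)=0$ for $\lambda_j\in J$, the sum being over $\lambda_l\in J$. It follows that $|(\CC Q)_{ij}|\le\varepsilon\sum_l|Q_{jl}|$ for all $i,j$, and so $\|\CC Q\|\le n\varepsilon\|Q\|$. \eop

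We also need a theorem of Banks, Kulkarni, Mukherjee and Srivastava \cite[Theorem 1.1]{BKMS}. For a complex $n\times n$ matrix $A$ and $0<\delta<1$, some matrix within $\delta\|A\|$ of $A$ is diagonalizable with eigenvector condition number at most $4n^{3/2}(1+1/\delta)$.

\begin{theorem}\label{thm2}
If $\|A\|,\|b\|\le1$ and $\log n\le k=\log K\le cn^{1/4}$, then
\[
N(A,b;K)\ge\frac{n^2}2+\frac{cn^2}{k^2}.
\]
In particular, for such a pair every $K$-form with at most $n^2/2$ terms has $K\ge\exp(cn^{1/4})$.
\end{theorem}

{\em Proof.} First we pass to a modal pair. Apply the quoted theorem with $\delta=1/(36K)$. It gives an eigenvector matrix $V$ with $\|V\|=1$ and $\|V^{-1}\|\le K^C$. Keeping $V$, make the eigenvalues distinct by a further perturbation of norm at most $\delta$. Then add $\tau I$, where $\tau\in[0,\delta]$ is chosen so that all $|\lambda_j+\lambda_l-\lambda_i|\ge\delta/(4n^3)$. This is possible because each triple excludes an interval of length at most $\delta/(2n^3)$. Call the result $A'$. Define $b'$ by replacing each entry of $V^{-1}b$ of modulus below $\delta/n$ by $\delta/n$.

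With $S=V\operatorname{diag}(V^{-1}b')$ and $v=0$, the pair $(A',b')$ is $R$-modal for $R=K^C$. By (\ref{Hm}), $\HH$ has changed by at most $3\|A-A'\|+3\|b-b'\|\le15\delta<1/(2K)$. Since $N$ is nonincreasing in $K$, Lemmas \ref{svd} and \ref{red} give
\begin{equation}\label{pert}
N(A,b;K)\ge N(A',b';2KW)\ge n^2-n-\rho(\CC,K^{-C_0})
\end{equation}
for an absolute constant $C_0$.

Second, we choose $J$. Put $\beta=k/\sqrt n$ and $\phi(z)=\operatorname{Re}(e^{-\ii\theta}z)$. Call a node \emph{exceptional} if $|\phi(\lambda)|<\beta|\lambda|$. For uniformly random $\theta$ this has probability at most $\beta$, so we can fix $\theta$ with at most $\beta n$ exceptional nodes. All nodes satisfy $|\lambda|\ge1/R$, as we see by taking $l=i$ in the definition. After replacing $\phi$ by $-\phi$ if necessary, at least $n/3$ nodes have $\phi(\lambda)\in[\beta/R,2]$. This range is covered by $O(k)$ intervals $[\sigma,3\sigma/2)$ with $\beta/R\le\sigma\le2$. Fix one that contains $\phi(\lambda)$ for at least $c_0n/k$ nodes, where $c_0>0$ is absolute. Let
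\[
J=\{\lambda:\phi(\lambda)\ge\sigma\},\qquad
I=\{\lambda:\phi(\lambda)\ge3\sigma/2\ \text{ or $\lambda$ is exceptional}\}.
\]
Then $\phi\ge2\sigma$ on $J+J$, and $|I|\le|J|-c_0n/k+\beta n$.

Third, we choose $\psi$. For a node $\lambda\notin I$ put $\Delta=2\sigma-\phi(\lambda)$. Then $\sigma/2\le\Delta\le6$ and $|\lambda|\le|\phi(\lambda)|/\beta\le3\Delta/\beta$. Sort these nodes into $O(k)$ dyadic classes $s\le\Delta<2s$. A class lies in a rectangle with sides $s$ and $12s/\beta$. A maximal $s/2$-separated subset of it therefore has $O(1/\beta)$ elements, which we call \emph{centers}. Each node $\lambda$ of the class is within $s/2$ of a center $z$, while $|w-z|\ge s$ on $J+J$. So the remainder in (\ref{mp}) is at most $2^{-p}R$ there. Put
\[
\psi(w)=\prod_{\lambda\in I}(w-\lambda)\prod_{\text{centers }z}(w-z)^p,
\]
with $p=O(k)$ so large that $2n2^{-p}R\le K^{-C_0}$. The zeros of $\psi$ are nodes, and hence avoid $J+J$. Its degree satisfies
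\[
d\le|J|-c_0n/k+\beta n+O(k^2/\beta)=|J|-c_0n/k+O(k\sqrt n)\le|J|-\frac{c_0n}{2k},
\]
because $k\le cn^{1/4}$. Lemma \ref{ker} now applies with $\varepsilon=2^{-p}R$, the nodes in $I$ being represented exactly. With (\ref{pert}) it gives
\[
N(A,b;K)\ge\frac{n^2}2-\frac{3n}2+\frac{c_0^2n^2}{8k^2}.
\]
The term $3n/2$ is absorbed, since $n^2/k^2\ge n^{3/2}$. The last assertion follows by monotonicity in $K$. \eop

\subsection{A linear part that nearly attains the bound}

\begin{theorem}\label{thm3}
If $C\log n\le k=\log K\le n^{1/3}$, there is a real controllable pair with $A$ diagonal, $\|A\|,\|b\|\le1$ and $N(A,b;K)\le n^2/2+Cn^2/k$.
\end{theorem}

{\em Proof.} Let $q=\lfloor ck\rfloor$, $M=\lceil n/q\rceil$ and $\delta=8^{-q}/M$. Write $n=n_1+\dots+n_q$ with all $n_\ell\le M$. The nodes of \emph{level} $\ell$ are
\[
8^{-\ell}(1+a/M)+\delta/2,\qquad 0\le a<n_\ell .
\]
They lie in $[8^{-\ell},2\cdot8^{-\ell})$. All nodes are odd multiples of $\delta/2$, and so are all $\lambda_j+\lambda_l-\lambda_i$. Thus $A=\operatorname{diag}(\lambda_j)$, $b=n^{-1/2}\mathbf 1$ is controllable and $R$-modal with $R=2n8^q$. Let $p=O(k)$ be the least integer with $2^p\ge4n^4R^2$.

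We bound $\CC$ from below on a subspace defined by three sets of linear conditions. First, let $Q_{jl}=0$ whenever $j$ and $l$ have the same level. These are at most $nM$ conditions. Now fix $j$, of level $\ell'$, and a level $\ell<\ell'$. We consider the entries $(\CC Q)_{ij}$ with $i$ of level $\ell$.

Second, put $z=\frac32\,8^{-\ell}$. If $l$ is not of level $\ell$, then $w_l=\lambda_j+\lambda_l$ satisfies $|w_l-z|\ge8^{-\ell}\ge2|\lambda_i-z|$. We require $\sum_lQ_{jl}(w_l-z)^{-u-1}=0$ for $0\le u<p$, the sum being over these $l$. By (\ref{mp}), they then contribute at most $2^{-p}R\sum_l|Q_{jl}|$ to $(\CC Q)_{ij}$. Over all $(j,\ell)$ there are at most $nqp$ such conditions.

Third, denote by $y_a$, $0\le a<n_\ell$, the entries $Q_{jl}$ with $l$ of level $\ell$. If $i$ is node number $a'$ of this level, they contribute
\[
M8^\ell\sum_a\frac{y_a}{\theta+a-a'},\qquad \theta=M8^\ell\lambda_j<2M8^{\ell-\ell'} .
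\]
Since $\theta$ is an odd multiple of $8^{\ell-q}/2$, we have $\theta=s+\alpha$ with an integer $s\ge0$ and $1/R\le\alpha\le1-1/R$. We require $y_a=0$ for $a\ge n_\ell-s$. Summing the bound on $\theta$ over $(j,\ell)$ shows that these are at most $nM$ conditions.

If any $y_a$ remain, the rows $a'=s+a''$ with $0\le a''<n_\ell-s$ act on them through the square Cauchy matrix $\big(1/(\alpha+a-a'')\big)$. By Cauchy's formula, the entries of its inverse have modulus
\[
\frac1{|\alpha+a-a''|}\cdot\frac{\prod_u|\alpha+a-u|}{\prod_{u\ne a}|a-u|}\cdot\frac{\prod_u|\alpha+u-a''|}{\prod_{u\ne a''}|u-a''|},
\]
with $0\le u<n_\ell-s$. The first factor is at most $R$. Each of the other two is at most $\prod_{u=1}^{n-1}(1+1/u)=n$. The inverse therefore has norm at most $n^3R$.

Different pairs $(j,\ell)$ use different entries of $\CC Q$, and $\|Q\|^2=2\sum_{j,\ell}\|y\|^2$. Hence
\[
\|Q\|\le\sqrt2\,n^3R\,\big(\|\CC Q\|+n2^{-p}R\|Q\|\big),
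\]
which gives $\|Q\|\le3n^3R\,\|\CC Q\|$. This holds on a subspace of codimension at most $2nM+nqp=O(n^2/k+nk^2)=O(n^2/k)$. If the constant in $q$ is small and $k\ge C\log n$, then $K\ge3n^3RW$. The upper bound of Lemma \ref{red} completes the proof. \eop

\begin{description}
\item[Remarks.] Theorem \ref{thm3} does not charge for the linear transformation that leads to this pair. Starting from (\ref{brun}), that transformation and its inverse cannot both have subexponential norm, by Corollary \ref{cor}.
\end{description}

\section{Well-conditioned discrete quadratic Brunovsky forms}

We now replace $\dot\xi$ in (\ref{sys}) by $\xi(t+1)$, and allow $f_i$ a further term $h_i\mu^2$, whose coefficient is counted in $\|f\|$. The form below is that of \cite{Jin}. We only add the estimate.

\begin{theorem}
With the linear part (\ref{brun}), every discrete quadratic system is reduced to one with quadratic part $\bar f_i=\sum_{j\le i}\bar G_{ij}x_j\nu$ by a transformation with $r=0$ and $\|T\|\le\sqrt2\,n\|f\|$.
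\end{theorem}

{\em Proof.} The new quadratic part is $f+AP(x)-P(Ax+b\nu)-b\,x^TQx$. Put $x_{n+1}=\nu$, and label the monomial $x_jx_l$ ($j\le l$) of equation $i$ by $(i,j,l)$. The step $(i,j,l)\mapsto(i+1,j+1,l+1)$ arranges the labels in chains of length at most $n$. The coefficient of $x_jx_l$ in $x^TP_ix$ is subtracted at $(i,j+1,l+1)$ and, if $i>1$, added at $(i-1,j,l)$. So each link of a chain has its own parameter, which moves an arbitrary amount across it.

If a chain ends with $l\le n$, it ends in equation $n$. We move all its coefficients there and cancel their sum with $Q$. If a chain begins with $j>1$, it begins in equation $1$, and we can use $P_1$ in the same way. Any other chain ends at a label $(i,j,n+1)$ with $j\le i$, where we leave the sum. On each chain at most $n$ parameters are used, and each is, up to sign, a partial sum of the coefficients of $f$ on that chain. In the Euclidean norm of monomial coefficients, $T$ is thus at most $n$ times as large as $f$. That norm lies between ours and $\sqrt2$ times ours. \eop

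\section{An algorithm and an example}

For the pair (\ref{brun}) with $6\nmid n$, a continuous form with $n^2$ terms can be written explicitly. It differs from a bilinear form in having the factor $\nu-x_1$ in place of $\nu$:
\begin{equation}\label{new}
\dot x=Ax+b\nu+(\nu-x_1)\,\bar Gx+O(x,\nu)^3 .
\end{equation}
This is Poincar\'e's normalization after a nonresonant feedback, in the spirit of \cite{Dev}. Let $A_cx=(x_2,\dots,x_n,x_1)^T$.

\begin{algorithm}\label{alg}
Computation of the form (\ref{new}) when $6\nmid n$.
\begin{description}
\item[Step 1] Form the quadratic map $\hat f(x)=f(x,x_1)$.
\item[Step 2] Solve $P'(x)A_cx-A_cP(x)=\hat f(x)$. To do so, diagonalize $A_c$ by the unitary Fourier matrix and divide the coefficients by $\zeta^j+\zeta^l-\zeta^i$.
\item[Step 3] Set $Q=-P_1$, $r=0$ and $\bar G_i=G_i-2b^TP_i$.
\end{description}
\end{algorithm}

Substitution in (\ref{H}) gives $\HH T=\hat f(x)+(\nu-x_1)P'(x)b$, and hence (\ref{new}). We have $\|\hat f\|\le\sqrt2\|f\|$, $\|P\|\le2n\|\hat f\|$ by the inequality of Lemma \ref{nodes}, and $\|T\|\le\sqrt2\|P\|$. So (\ref{new}) is a $4n$-form. By Theorem \ref{thm1}, its number of terms is asymptotically optimal among all forms with subexponential $K$.

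\begin{example}
Compare the transformations needed for the chain of integrators with the single nonlinear term
\[
\dot\xi_{n-1}=\xi_n+\xi_1\mu .
\]
\end{example}

{\em Solution.} Here $\|f\|=1$. Let $\partial$ be the derivation with $\partial x_j=x_{j+1}$, where $x_{n+1}=\nu$, and put $p_i=x^TP_ix$. The feedback can always clear the last equation. So $f$ is removed exactly when $\partial p_i-p_{i+1}=f_i$ for $i<n$. One solution is
\[
p_i=\tfrac12\partial^i(x_1^2)\quad(i<n),\qquad
p_n=\frac12\sum_{a=1}^{n-1}\binom na x_{a+1}x_{n+1-a}.
\]
In a homogeneous solution, $p_1,\partial p_1,\dots,\partial^{n-1}p_1$ are free of $\nu$, which forces $p_1$ to be a multiple of $x_1^2$. Adding it does not alter the displayed coefficients of $p_n$. Thus the system is quadratically equivalent to a linear one, but only through transformations with $\|T\|\ge\frac12\binom n{\lfloor n/2\rfloor}$. For $n=20$ this bound is $92378$, whereas Algorithm \ref{alg} reaches (\ref{new}) with $\|T\|\le80$. \eop

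\section{Conclusions}

In this paper we weighed the number of terms of a quadratic Brunovsky form against the size of the transformation that produces it. With the linear part (\ref{brun}) and a suitable polynomial bound on that size, discrete systems keep about $n^2/2$ terms and continuous systems need about $n^2$. For superpolynomial and subexponential bounds we found the asymptotic value of the saving below $n^2$. Other continuous linear parts bring the count back to $(1/2+o(1))n^2$, but none with $\|A\|,\|b\|\le1$ reaches the classical count at a cost below $\exp(cn^{1/4})$.

Some questions remain. The two estimates of the excess in (\ref{main2}) differ by a factor $\log K$, and we do not claim that the exponent $1/4$ is optimal. We have not determined the trade-off when $\log K$ is proportional to $n$, and we have not treated several inputs.

\begin{thebibliography}{99}
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, \emph{Comm. Pure Appl. Math.} 74 (2021); arXiv:1906.11819.
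\bibitem{BMN} J.-P. Barbot, S. Monaco and D. Normand-Cyrot, Quadratic forms and approximate feedback linearization in discrete time, \emph{Internat. J. Control} 67 (1997).
\bibitem{BT} B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017); arXiv:1609.09494.
\bibitem{BE} P. Borwein and T. Erd\'elyi, Sharp extensions of Bernstein's inequality to rational spaces, \emph{Mathematika} 43 (1996), 413--423.
\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970), 173--188.
\bibitem{Dev} R. Devanathan, Solution of second order linearization, \emph{Proc. MTNS}, Notre Dame, 2002.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, \emph{Contemp. Math.} 280 (2001), 47--51.
\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, \emph{J. Comput. Phys.} 73 (1987), 325--348.
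\bibitem{HLL} B. Hamzi, J. S. W. Lamb and D. Lewis, A characterization of normal forms for control systems, arXiv:1303.7245.
\bibitem{Jin} W.-L. Jin, A method for computing quadratic Brunovsky forms, arXiv:math/9908134.
\bibitem{KK} W. Kang and A. J. Krener, Extended quadratic controller normal form and dynamic state feedback linearization of nonlinear systems, \emph{SIAM J. Control Optim.} 30 (1992), 1319--1337.
\bibitem{LW} H. J. Landau and H. Widom, Eigenvalue distribution of time and frequency limiting, \emph{J. Math. Anal. Appl.} 77 (1980), 469--481.
\bibitem{Pan} V. Y. Pan, Fast approximate computations with Cauchy matrices and polynomials, arXiv:1506.02285.
\bibitem{TR} I. A. Tall and W. Respondek, Feedback classification of nonlinear single-input control systems with controllable linearization: normal forms, canonical forms, and invariants, \emph{SIAM J. Control Optim.} 41 (2003), 1498--1531.
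\bibitem{YJ} S. Yang and C. N. Jones, Numerically reliable Brunovsky transformations, arXiv:2512.05910.
\end{thebibliography}

\end{document}
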